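# Off the Junction Tree: A Conditionally Sharp Threshold for Linear-Time Weak Supervision with Unknown Binary Markov Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Triplet methods recover the accuracies of weak sources in closed form. Labeling many related tasks, such as the pixels of an image, still calls for a prior over the labels and for inference that is exponential in the treewidth. We determine when both requirements can be dropped.

Let binary labels form a Markov random field on a bounded-degree graph whose number of induced paths grows at rate at most $\kappa$. Let the votes on different tasks be independent given the labels, with Bhattacharyya coefficient $B<1$. Suppose each task has $m$ symmetric, conditionally independent sources, three of which have accuracy bounded away from chance. If $\kappa B<1$ and the graph is known, we compute each task's posterior to expected error $\varepsilon$ from $\mathrm{poly}(m/\varepsilon)$ unlabeled examples, in time linear in the number of tasks. The prior is unknown and may have arbitrarily strong interactions, including hard constraints. If the graph is also unknown, logarithmically many examples and polynomial time suffice for each fixed $\varepsilon$.

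If $\kappa B>1$ and one-way functions exist, there are Ising priors on such graphs for which no polynomial-time algorithm approximates the posterior of a designated task, even given the model and labeled data.

## 1 Introduction

Weak supervision replaces hand labels by the votes of noisy sources, which a label model combines into probabilistic labels (Ratner et al., 2016). Fu et al. (2020) showed that the accuracies in an Ising label model can be computed in closed form from triplets of sources. Their motivation included video and image analysis, where one example has many dependent labels.

Two obstacles remain in that setting. The label model needs the joint prior of the labels, which are never observed. It then performs inference on a junction tree, which costs $2^{\Omega(\sqrt D)}$ on a square image with $D$ pixels. The usual guarantees for approximate inference require weak interactions, whereas neighboring labels are often almost deterministically related.

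We show that the quality of the sources can take the place of assumptions on treewidth and interaction strength, and we identify how good the sources must be. Two numbers matter. The Bhattacharyya coefficient $B$ measures how ambiguous the votes on one task are. The growth rate $\kappa$ measures how quickly the number of induced paths in the task graph grows with their length. The threshold is

$$\kappa B=1.$$

Our method compares a candidate labeling with the true one. Around a given task, their disagreements form a connected set. If this set is small, the posterior odds of flipping it depend only on local statistics, which triplets supply. If it is large, one of the two labelings must be outvoted on many trees inside it, and this rarely happens to the truth. One small linear program per task handles both cases.

For binary labels, bounded-degree graphs, and votes that are conditionally independent across tasks, we prove the following.

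- **Inference.** If $\kappa B<1$, approximate local statistics suffice to approximate every posterior marginal of any Markov prior. For a non-Markov prior, the error bound gains a local misspecification term (Theorem 1).
- **Learning.** Suppose also that the sources are symmetric and conditionally independent, with three informative sources per task. Given the graph, a number of unlabeled examples independent of $D$ suffices. The running time is linear in $D$ and polynomial in $1/\varepsilon$ (Theorem 2).
- **Unknown structure.** For a Markov prior and such sources, the graph need not be given. For fixed $\varepsilon$ and $m$, we then use $O(\log D)$ examples and polynomial time (Theorem 3).
- **Optimality.** Assume one-way functions exist. For every informative vote distribution with rational probabilities and every $\kappa>1/B$, inference is hard for some Ising priors on bounded-degree graphs of growth rate at most $\kappa$ (Theorem 4).

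The two sides meet at every noise level, with no lost constant and no large-degree limit. As an example of the positive side, three independent sources that are each right 85% of the time suffice for every Markov prior on the square grid.

## 2 Weak Supervision over Many Tasks

### 2.1 Problem Setup

An example has $D$ tasks with hidden labels $Y\in\{\pm1\}^D$, drawn from a prior $\mu$. Task $i$ receives votes $\lambda_i$ in a finite set $\Lambda$. With $m$ sources that may abstain, $\Lambda=\{-1,0,1\}^m$. Throughout the paper,

$$P(\lambda\mid Y)=\prod_{i=1}^D W_i(\lambda_i\mid Y_i).$$

We call $W_i$ the *channel* of task $i$. For a set $T$ of tasks, $W_T$ is the product of their channels and $\mu_T$ is the marginal of $\mu$. For each task $o$, we want the *Bayes label* $P(Y_o=1\mid\lambda)$.

### 2.2 Label Model

**Task dependencies.** Let $G$ be a graph on the tasks. For a set $K$, let $\partial K$ be the set of its neighbors outside $K$, and let $\bar K=K\cup\partial K$. Define

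$$\xi_K=\mathbb E\,\big\|P(Y_K\in\cdot\mid Y_{K^c})-P(Y_K\in\cdot\mid Y_{\partial K})\big\|_1 .$$

The prior is *Markov* on $G$ if $\xi_K=0$ for every $K$. This holds for every Ising model on $G$, and for every distribution proportional to a product of nonnegative clique factors. For a general prior, Pinsker's inequality gives $\xi_K\le\sqrt{2I(Y_K;Y_{K^c}\mid Y_{\partial K})}$.

**Sources.** Theorems 1 and 4 allow any dependence among the sources of one task. For learning we use the *triplet model*, the conditionally independent source model of Fu et al. (2020). In it,

$$\lambda_{is}=Y_iZ_{is}\qquad(s=1,\dots,m),$$

where the $Z_{is}\in\{-1,0,1\}$ are independent of each other and of $Y$. The accuracies $a_{is}=\mathbb E Z_{is}$ and abstain rates $r_{is}=P(Z_{is}=0)$ are unknown and may vary across tasks. We assume $a_{i1},a_{i2},a_{i3}\ge a_{\min}>0$.

### 2.3 The Two Parameters

The *Bhattacharyya coefficient* of task $i$ is

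$$B_i=\sum_{l\in\Lambda}\sqrt{W_i(l\mid 1)\,W_i(l\mid -1)}.$$

In the triplet model, $B_i=\prod_s\big(r_{is}+\sqrt{(1-r_{is})^2-a_{is}^2}\big)$.

A path is *induced* if no two of its nonconsecutive vertices are adjacent. For $\Delta\ge2$ and $C,\kappa\ge1$, let $\mathcal G(\Delta,C,\kappa)$ be the class of graphs of maximum degree at most $\Delta$ in which, for all $j\ge0$, at most $C\kappa^j$ induced paths with $j$ edges start at any one vertex.

Every graph of maximum degree $\Delta$ lies in $\mathcal G(\Delta,2,\Delta-1)$. On the square grid, an induced path never turns the same way at two consecutive vertices. Counting such sequences of turns gives $\kappa=1+\sqrt2$.

## 3 Learning and Applying the Label Model

Fix a task $o$ and an integer $L\ge2$. Let $\mathcal K$ be the family of connected sets that contain $o$ and have at most $L$ elements. A *window* is a connected set that contains $o$ and has at most $R=(\Delta+2)L$ elements.

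A connected set of size $t$ is traced by a walk of length $2(t-1)$ from $o$. Hence $|\mathcal K|\le\Delta^{2L}$, and there are at most $\Delta^{2R}$ windows. We will take $L=O(\log(1/\varepsilon))$, so both counts are polynomial in $1/\varepsilon$.

### 3.1 Learning Local Statistics

We never estimate the potentials of the prior, which may be infinite or unidentifiable. We need only the channels and the marginals $\mu_{\bar K}$ for $K\in\mathcal K$. Below, $\hat{\mathbb E}$ averages over $n$ unlabeled examples.

> **Algorithm 1: Local Statistics**
>
> 1. For each task $i$, let $\hat M_{st}=\hat{\mathbb E}[\lambda_{is}\lambda_{it}]$. Clip $\hat M_{12},\hat M_{13},\hat M_{23}$ to $[a_{\min}^2,1]$. Set $\hat a_{i1}=(\hat M_{12}\hat M_{13}/\hat M_{23})^{1/2}$, clipped to $[a_{\min},1]$.
> 2. Set $\hat r_{is}=1-\hat M_{ss}$ for all $s$, and $\hat a_{is}=\hat M_{1s}/\hat a_{i1}$ for $s\ge2$. Let $\hat W_i$ be the channel with these parameters. For this step only, clip each accuracy to $[-(1-\hat r_{is}),\,1-\hat r_{is}]$.
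> 3. For each required set $U$ and each $z\in\{\pm1\}^U$, compute
> $$\hat{\mathbb E}\prod_{i\in U}\frac{1+z_i\lambda_{i1}/\hat a_{i1}}2 .$$
> Replace negative values by zero and normalize to obtain $\hat\mu_U$.

Step 1 is the triplet formula of Joglekar et al. (2013) and Fu et al. (2020). Step 3 is standard channel inversion (Weissman et al., 2005).

### 3.2 Mapping Local Statistics to Labels

Now fix the votes $\lambda$ on a new example. A *local distribution* $q$ assigns to each window $U$ a probability distribution $q_U$ on $\{\pm1\}^U$, such that $q_U$ is the marginal of $q_{U'}$ whenever $U\subseteq U'$. Every distribution on $\{\pm1\}^D$ gives a local distribution through its marginals. We charge a local distribution for two things.

**Wrong odds on small sets.** Write $z^K$ for $z$ with the signs on $K$ reversed. Take $K\in\mathcal K$ with $|K|<L$, and put $\hat w(z)=\hat\mu_{\bar K}(z)\,\hat W_K(\lambda_K\mid z_K)$ for $z\in\{\pm1\}^{\bar K}$. For $z_o=1$, define

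$$\pi_{K,z}=\frac{\hat w(z)}{\hat w(z)+\hat w(z^K)},\qquad d_{K,z}(q)=(1-\pi_{K,z})\,q_{\bar K}(z)-\pi_{K,z}\,q_{\bar K}(z^K),$$

with $0/0$ read as $1/2$. For a Markov prior and exact statistics, the true posterior has $d_{K,z}=0$.

**Being outvoted.** For $T\in\mathcal K$, the *outvoted* patterns are

$$F_T=\big\{z\in\{\pm1\}^T:\ \hat W_T(\lambda_T\mid z)\le\hat W_T(\lambda_T\mid -z)\big\}.$$

At least one of $z$ and $-z$ is always outvoted. We weight these events by numbers $c_T\in[0,1]$ that satisfy

$$\sum_{T\in\mathcal K,\ T\subseteq K}c_T\ge1\qquad\text{for every }K\in\mathcal K\text{ with }|K|=L. \tag{1}$$

The total charge is

$$\Psi(q)=\Phi(q)+\sum_{K,z}|d_{K,z}(q)|,\qquad\text{where}\quad\Phi(q)=\sum_{T\in\mathcal K}c_T\,q_T(F_T).$$

> **Algorithm 2: Label Recovery for Task $o$**
>
> 1. Given an upper bound $B$ on the $B_i$, choose $c\in[0,1]^{\mathcal K}$ to minimize $\sum_Tc_TB^{|T|}$ subject to (1).
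> 2. Find a local distribution $q$ that minimizes $\Psi(q)$.
> 3. Return $\hat p_o=q_{\{o\}}(1)$.

Both minimizations are linear programs whose size does not depend on $D$. The minimizer $q$ need not come from any global distribution. The following deterministic inequality shows that this does no harm.

**Proposition 1.** *For every distribution $\nu$ on $\{\pm1\}^D$ and every local distribution $q$,*

$$\big|\nu_{\{o\}}(1)-q_{\{o\}}(1)\big|\le\Psi(\nu)+\Psi(q).$$

Taking $\nu$ to be the true posterior, the error of Algorithm 2 is at most $2\Psi(\nu)$.

## 4 Theoretical Analysis

We first bound the labeling error in terms of the quality of the local statistics. We then derive end-to-end guarantees and the matching hardness result. Proofs are in the appendix. The algorithms are given the constants $\Delta,C,\kappa,B$ and, where it is used, $a_{\min}$.

**Labeling Error.** The first result makes no assumption on the prior.

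**Theorem 1.** *Let $G\in\mathcal G(\Delta,C,\kappa)$, let $B_i\le B$ for all $i$, and suppose $\kappa B<1$. For an integer $k\ge1$, set*

$$L=\left\lceil\frac{eCk}{(1-\sqrt{\kappa B})^2}\right\rceil .$$

*Suppose the estimated distributions $\hat W_i(\cdot\mid\pm1)$ and $\hat\mu_{\bar K}$ are independent of $(Y,\lambda)$, and that each has expected $\ell_1$ error at most $\tau$. Then, with $\xi=\max_{K\in\mathcal K}\xi_K$, Algorithm 2 satisfies*

$$\mathbb E\,\big|\hat p_o-P(Y_o=1\mid\lambda)\big|\le2e^{-k}+2\Delta^{2L}(\xi+5L\tau).$$

**Sampling Error and Running Time.** Triplets supply the required statistics.

**Theorem 2.** *Assume the triplet model, a known graph $G\in\mathcal G(\Delta,C,\kappa)$, and $B_i\le B$ with $\kappa B<1$. There is a constant $\gamma$, depending only on $\Delta,C,\kappa,B,a_{\min}$, such that the following holds for all $\varepsilon\in(0,1/2]$.*

*With a suitable $L=O(\log(1/\varepsilon))$ and $n\ge m^2\varepsilon^{-\gamma}$ unlabeled examples, Algorithms 1 and 2 label a fresh example so that, for every task $o$,*

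$$\mathbb E\,\big|\hat p_o-P(Y_o=1\mid\lambda)\big|\le\varepsilon+\varepsilon^{-\gamma}\xi .$$

*They use $O(Dm\,\varepsilon^{-\gamma})$ arithmetic operations per training example and per example labeled. In particular, the expected error is at most $\varepsilon$ for every prior that is Markov on $G$.*

**Unknown Structure.** Under hard constraints, the graph may not be identifiable. Theorem 1 does not need the true graph, however. It needs only a graph in the class for which $\xi$ is small, and we can search for one.

**Theorem 3.** *Assume the triplet model and $B_i\le B$ with $\kappa B<1$. Let the prior be Markov on an unknown graph in $\mathcal G(\Delta,C,\kappa)$. Then, for $\varepsilon\in(0,1/2]$, expected error $\varepsilon$ on every task is achievable from $m^2\varepsilon^{-\gamma}\log(Dm)$ unlabeled examples, where $\gamma$ depends only on $\Delta,C,\kappa,B,a_{\min}$. For fixed $\varepsilon$, the running time is polynomial in $D$ and $m$, with an exponent that depends on $\varepsilon$.*

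**Optimality.** For a channel $W$, let

$$e_W=\tfrac12\sum_l\min\{W(l\mid1),W(l\mid-1)\}.$$

This is the smallest possible error in predicting a uniform label from its own votes alone. It is positive whenever the Bhattacharyya coefficient is.

**Theorem 4.** *Assume that one-way functions exist. Let $W$ be a finite channel with rational probabilities and Bhattacharyya coefficient $B<1$, used on every task. Suppose $\kappa B>1$.*

*For every $\eta>0$ there are constants $\Delta,C$ and a polynomial-time constructible sequence of Ising priors on graphs in $\mathcal G(\Delta,C,\kappa)$, each with a designated task $o$, such that as $D\to\infty$:*

1. *The Bayes rule predicts $Y_o$ from $\lambda$ with error $o(1)$.*
2. *Every randomized polynomial-time algorithm has error at least $e_W-\eta-o(1)$, even when given the prior, the channel, and polynomially many labeled examples.*

*Consequently, every polynomial-time estimate of $P(Y_o=1\mid\lambda)$ has expected error at least $(e_W-\eta)/2-o(1)$.*

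**Interpreting the Bounds.** Below the threshold, unlabeled data and linear time recover essentially all that the other tasks reveal about $Y_o$. Above it, the other tasks can determine $Y_o$ almost surely while being almost useless to every efficient algorithm.

If each source has coefficient $b\in(0,1)$, then $B=b^m$, and the transition occurs at

$$m=\frac{\ln\kappa}{\ln(1/b)}$$

sources per task. Three sources that are each right 85% of the time give $B=0.51^{3/2}<0.365$. This is below the value $1/(1+\sqrt2)>0.414$ that suffices on the square grid.

The guarantee passes to an end model. For a per-task loss in $[0,1]$, changing a probabilistic label by $\varepsilon$ changes the noise-aware loss of every end model by at most $\varepsilon$. The misspecification term $\xi$ is a maximum over sets of $O(\log(1/\varepsilon))$ tasks, so it does not add up over the $D$ tasks as a global divergence would.

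Sharpness is over the class of graphs with a given growth rate. We do not claim it for an individual lattice or a fixed degree. In Theorem 4, the constants $\Delta$ and $C$ depend on $W$, $\kappa$ and $\eta$, and the couplings are of order $D$.

## 5 Related Work

**Weak Supervision.** Triplet estimators appear in Joglekar et al. (2013) and Chaganty and Liang (2014). Fu et al. (2020) develop them for Ising label models with abstentions, and their paper is our starting point. Sala et al. (2019) treat sequential labels. Varma et al. (2019) learn dependencies among sources, and Chen et al. (2021) analyze the effect of ignoring them. These works focus on parameter estimation and do not give efficient inference guarantees on task graphs of large treewidth.

**Approximate Inference.** Sharp computational thresholds in the strength of the interactions are known for the hard-core and antiferromagnetic Ising models (Weitz, 2006; Sly and Sun, 2014). Sinclair et al. (2017) state the hard-core threshold in terms of the growth rate of self-avoiding paths. Helmuth et al. (2021) handle Ising models with independent random fields whose variance is large relative to the couplings. El Alaoui and Montanari (2019) give near-optimal local algorithms for estimation on amenable graphs with side information. Our condition does not involve the couplings and allows expanding graphs.

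**Linear Programs.** Local distributions are a form of the Sherali–Adams (1990) relaxation. Moitra (2019) computes marginals with a linear program built from a coupling. Spin-flip identities are used as linear constraints by Cho et al. (2022) and by Fawzi and Fawzi (2025), whose algorithm is the closest to ours. For a known model on a $d$-dimensional grid with spatial mixing, they obtain programs of size $\exp(O(\log^d(1/\varepsilon)))$. Connected windows give us polynomial size, and the term $\Phi$ removes the need for mixing under worst-case boundary conditions.

**Denoising and Decoding.** Weissman et al. (2005) denoise a signal of unknown law by channel inversion, at a cost exponential in the size of the context. Goel et al. (2019) learn Ising models of bounded width through independent noise. Zhang and Gopalakrishnan (2025) show that weak noise on a Gibbs distribution can be reversed locally, below a noise level that may depend on the temperature.

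Balancing a Bhattacharyya factor against a count of paths is familiar from decoding thresholds (Decreusefond and Zémor, 1997; Dennis et al., 2002). The exchange of a disagreement cluster in Proposition 1 comes from van den Berg (1993). Lemma 1 adapts the tree-graph idea of Aizenman and Newman (1984).

**Private Circuits.** The proof of Theorem 4 uses secret-shared circuits (Ishai et al., 2003) that tolerate a constant rate of random leakage (Ajtai, 2011). The recursive construction follows Ananth et al. (2018), and the passage from noisy observations to random leakage follows Duc et al. (2014). We prove the version we need. Our addition is an Ising encoding that hides the wires at any growth rate above $1/B$.

## 6 Conclusion

For binary Markov priors and votes that are conditionally independent across tasks, $\kappa B=1$ separates linear-time labeling from cryptographic hardness. In the triplet model, not knowing the prior or the accuracies does not move this threshold.

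The exponent $\gamma$ is large and grows as $\kappa B\to1$, so a practical algorithm remains to be found. The case $\kappa B=1$, multiclass labels, and sources whose errors are correlated across tasks are also left open.

## A Proofs of Main Results

### A.1 Proof of Proposition 1

**An exploration tree.** Fix $y\in\{\pm1\}^D$. Consider the following decision tree, which queries the coordinates of an unknown labeling $x$. It first queries $o$, and stops if $x_o=y_o$. Otherwise, let $K$ be the set of queried tasks on which $x$ and $y$ differ. The tree stops if $|K|=L$ or if all of $\partial K$ has been queried. If neither holds, it queries the first unqueried task of $\partial K$ and repeats.

A node of the tree is a pair $(U,z)$ consisting of the queried set and the answers. Below the branch $x_o=-y_o$, we always have $K\in\mathcal K$ and $K\subseteq U\subseteq\bar K$. The leaves below this branch are of two kinds.

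- *Closed* leaves have the form $(\bar K,(y^K)_{\bar K})$ with $|K|<L$. Each such $K\in\mathcal K$ occurs exactly once, as the leaf reached by $x=y^K$.
- *Open* leaves have $|K|=L$.

For $T\in\mathcal K$ and any node $(U,z)$, the set $U\cup T$ is a window. Applying the consistency of $q$ one query at a time gives, for every $F\subseteq\{\pm1\}^T$,

$$q_T(F)=\sum_{\text{leaves }(U,z)}q_{U\cup T}(x_U=z,\ x_T\in F). \tag{2}$$

Taking $T=\{o\}$ and $F=\{-y_o\}$ yields

$$q_{\{o\}}(-y_o)=\sum_{K\in\mathcal K,\ |K|<L}q_{\bar K}\big((y^K)_{\bar K}\big)+\omega(y), \tag{3}$$

where $\omega(y)\in[0,1]$ is the sum of $q_U(z)$ over the open leaves.

**Open leaves.** Write $\Phi(y)=\sum_Tc_T\mathbf 1\{y_T\in F_T\}$. At an open leaf with disagreement set $K$, we have $z_T=-y_T$ for every $T\in\mathcal K$ contained in $K$. So one of $y_T$ and $z_T$ lies in $F_T$, and (1) gives

$$1\le\Phi(y)+\sum_{T\subseteq K}c_T\mathbf 1\{z_T\in F_T\}.$$

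Multiply by $q_U(z)$ and sum over the open leaves. For $T\subseteq K\subseteq U$, the product $q_U(z)\mathbf 1\{z_T\in F_T\}$ is this leaf's term in (2) with $F=F_T$. All terms of (2) are nonnegative, so

$$\omega(y)\le\Phi(y)+\Phi(q). \tag{4}$$

**Closed leaves.** We have the identity

$$\nu_{\{o\}}(1)-q_{\{o\}}(1)=\sum_y\nu(y)\,y_o\,q_{\{o\}}(-y_o).$$

Substitute (3), apply (4), and pair each pattern $z$ on $\bar K$ with $z^K$. This gives

$$\big|\nu_{\{o\}}(1)-q_{\{o\}}(1)\big|\le\Phi(\nu)+\Phi(q)+\sum_{|K|<L}\ \sum_{z:\,z_o=1}\big|\nu_{\bar K}(z)q_{\bar K}(z^K)-\nu_{\bar K}(z^K)q_{\bar K}(z)\big|.$$

Let $s_\nu,s_q\in[0,1]$ be the masses that $\nu$ and $q$ give to the pair $\{z,z^K\}$. The expression inside the last absolute value equals $d_{K,z}(\nu)\,s_q-d_{K,z}(q)\,s_\nu$. Its magnitude is at most $|d_{K,z}(\nu)|+|d_{K,z}(q)|$, which proves the proposition. ∎

### A.2 Proof of Theorem 1 (Labeling Error)

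A union bound over all connected sets of size $L$ would lose a constant factor in the threshold. We avoid this loss by covering those sets fractionally with unions of a few induced paths.

**Lemma 1.** *With $L$ as in Theorem 1, some $c\in[0,1]^{\mathcal K}$ satisfies (1) and $\sum_Tc_TB^{|T|}\le e^{-k}$.*

*Proof.* Call a sequence $(P_1,\dots,P_k)$ of induced paths a *sprout* if each $P_j$ starts in

$$T_{j-1}=\{o\}\cup P_1\cup\dots\cup P_{j-1}$$

and has no other vertex there. Paths with no edges are allowed. Let $n_T$ be the number of sprouts with $T_k=T$, and set $c_T=\min\{1,n_T/L^k\}$.

Take $K\in\mathcal K$ with $|K|=L$ and any $(v_1,\dots,v_k)\in K^k$. Successively, let $P_j$ be a shortest path inside $K$ from $T_{j-1}$ to $v_j$. Such a path is induced in $G$, so this defines a sprout inside $K$. The endpoints of its paths recover $(v_1,\dots,v_k)$. Hence $\sum_{T\subseteq K}n_T\ge L^k$, and (1) holds.

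Put $x=\sqrt{\kappa B}<1$, so that $B=x\cdot(x/\kappa)$. Give a path with $j$ edges the weight $(x/\kappa)^j$. The induced paths from any one vertex then have total weight at most $C/(1-x)$.

A sprout with $|T_k|=t$ has $t-1$ edges in all. Its first path starts at $o$, and each later path has at most $t$ possible starting points. Therefore

$$\sum_{|T|=t}n_T\,(x/\kappa)^{t-1}\le t^{k-1}\Big(\frac C{1-x}\Big)^k .$$

Since $t^{k-1}\le t(t+1)\cdots(t+k-2)$, we have $\sum_{t\ge1}t^{k-1}x^{t-1}\le(k-1)!/(1-x)^k$. Using $B^t\le B^{t-1}$, we conclude that

$$\sum_Tn_TB^{|T|}\le\Big(\frac{Ck}{(1-x)^2}\Big)^k\le L^ke^{-k}.\qquad∎$$

Let $\nu=P(Y\in\cdot\mid\lambda)$. By Proposition 1, it suffices to show that

$$\mathbb E\,\Psi(\nu)\le e^{-k}+|\mathcal K|\,(\xi+5L\tau).$$

We use the fact that the $\ell_1$ distance between product distributions is at most the sum of the distances between their factors.

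**The truth is rarely outvoted.** By the tower property, $\mathbb E\,\Phi(\nu)=\sum_Tc_TP(Y_T\in F_T)$. Condition on the estimates and on $Y_T=z$. Write $Q_\pm=W_T(\cdot\mid\pm z)$ and $\hat Q_\pm=\hat W_T(\cdot\mid\pm z)$. Then

$$\begin{aligned}
Q_+(\hat Q_+\le\hat Q_-)&\le\sum\min(\hat Q_+,\hat Q_-)+\|\hat Q_+-Q_+\|_1\\
&\le\sum\sqrt{Q_+Q_-}+2\|\hat Q_+-Q_+\|_1+\|\hat Q_--Q_-\|_1 .
\end{aligned}$$

The sum in the last line equals $\prod_{i\in T}B_i$. Hence $P(Y_T\in F_T)\le B^{|T|}+3L\tau$. Algorithm 2 chooses $c$ optimally, so Lemma 1 gives

$$\mathbb E\,\Phi(\nu)\le e^{-k}+3L\tau|\mathcal K|. \tag{5}$$

**The posterior has nearly the right odds.** Fix $K$ and the estimates. For a function $f(z,\lambda)$ with $z\in\{\pm1\}^{\bar K}$, define

$$J(f)=\sum_\lambda\ \sum_{z:\,z_o=1}\big|(1-\pi_{K,z})f(z,\lambda)-\pi_{K,z}f(z^K,\lambda)\big| ,$$

where $\pi_{K,z}$ depends on $\lambda_K$. Each pair $(z,\lambda)$ appears in exactly one term, with a coefficient of magnitude at most one. So $J$ is 1-Lipschitz in $\ell_1$. Consider

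$$\begin{aligned}
f_0(z,\lambda)&=P(Y_{\bar K}=z,\ \lambda),\\
f_1(z,\lambda)&=\mu_{\bar K}(z)\,W_K(\lambda_K\mid z_K)\,P(\lambda_{K^c}\mid Y_{\partial K}=z_{\partial K}),\\
f_2(z,\lambda)&=\hat\mu_{\bar K}(z)\,\hat W_K(\lambda_K\mid z_K)\,P(\lambda_{K^c}\mid Y_{\partial K}=z_{\partial K}).
\end{aligned}$$

Conditional laws given null events are chosen arbitrarily. We make four observations.

- $J(f_0)=\mathbb E_\lambda\sum_z|d_{K,z}(\nu)|$.
- $f_1$ is the law of $(Y_{\bar K},\lambda)$ under the prior $\mu(y_{K^c})\,\mu(y_K\mid y_{\partial K})$. This prior is at $\ell_1$ distance $\xi_K$ from $\mu$, so $\|f_0-f_1\|_1\le\xi_K$.
- Averaged over the estimates, $\|f_1-f_2\|_1$ is at most $(L+1)\tau$.
- $J(f_2)=0$. Indeed, the last factor of $f_2$ is the same for $z$ and $z^K$, and the other two factors form $\hat w$.

Thus $\mathbb E\sum_z|d_{K,z}(\nu)|\le\xi+(L+1)\tau$. Summing over $K$ and adding (5) completes the proof. ∎

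### A.3 Proof of Theorem 2 (Sampling Error and Running Time)

Write $a=a_{\min}$. For $s\ne t$ we have $M_{st}:=\mathbb E[\lambda_{is}\lambda_{it}]=a_{is}a_{it}$, and $M_{ss}=1-r_{is}$. Each $\hat M_{st}$ has expected error at most $n^{-1/2}$. Clipping to an interval that contains the true value cannot increase an error.

**Channels.** On $[a^2,1]^3$, each partial derivative of $\sqrt{uv/w}$ has magnitude at most $a^{-3}/2$. Hence

$$\mathbb E|\hat a_{i1}-a_{i1}|\le\tfrac32a^{-3}n^{-1/2}.$$

For $s\ge2$, we have $|\hat a_{is}-a_{is}|\le\big(|\hat M_{1s}-M_{1s}|+|\hat a_{i1}-a_{i1}|\big)/a$. After the clipping in Step 2, the law of one source has $\ell_1$ error at most $3|\hat r_{is}-r_{is}|+|\hat a_{is}-a_{is}|$. Summing over the sources,

$$\mathbb E\,\|\hat W_i(\cdot\mid y)-W_i(\cdot\mid y)\|_1\le6m\,a^{-4}n^{-1/2}.$$

**Prior marginals.** With the true accuracies, the product in Step 3 has conditional mean $\mathbf 1\{Y_U=z\}$ given $Y$. Each of its factors has magnitude at most $1/a$. Its empirical mean therefore has expected error at most $a^{-|U|}n^{-1/2}$.

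Replacing one $a_{i1}$ by $\hat a_{i1}$ changes the product by at most $\frac12a^{-|U|-1}|\hat a_{i1}-a_{i1}|$. Removing negative entries does not increase the $\ell_1$ error, and normalizing at most doubles it. Therefore

$$\mathbb E\,\|\hat\mu_U-\mu_U\|_1\le2(|U|+1)\,2^{|U|}a^{-|U|-4}n^{-1/2}.$$

**Conclusion.** Theorem 1 applies with $\tau=e^{O(L)}m/\sqrt n$. Take $k=\lceil\ln(8/\varepsilon)\rceil$, so that $2e^{-k}\le\varepsilon/4$ and $L=O(\log(1/\varepsilon))$. For large enough $\gamma$, we have $10L\Delta^{2L}\tau\le\varepsilon/4$ and $2\Delta^{2L}\le\varepsilon^{-\gamma}$.

For each task, Algorithm 1 needs $O(m)$ moments and $e^{O(L)}$ further averages. The programs in Algorithm 2 have size $e^{O(L)}$ and can be written down with $m\,e^{O(L)}$ operations. We may take the bound $B$ to be rational.

Rounding the $c_T$ and $\pi_{K,z}$ to $O(L)$ bits changes $\Psi$ by at most $\varepsilon/8$, uniformly over local distributions. By Proposition 1, this adds at most $\varepsilon/4$ to the error. Polynomial-time linear programming now gives the stated running time. ∎

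### A.4 Proof of Theorem 3 (Unknown Structure)

We use exhaustive conditional independence tests, in the spirit of Bresler et al. (2008). Choose $k$ and $L$ as in A.3. Run Algorithm 1 on all sets $U$ of at most $(2\Delta+1)L$ tasks.

The error bounds in A.3 are linear in the deviations of bounded empirical averages. There are $(Dm)^{O(L)}$ such averages. Fix $\tau$ with $2\Delta^{2L}(8+5L)\tau=\varepsilon/4$. By Hoeffding's inequality and a union bound, $m^2\varepsilon^{-\gamma}\log(Dm)$ examples make all $\ell_1$ errors at most $\tau$ with probability at least $1-\varepsilon/4$. Condition on training data for which this holds.

**Candidates.** A *candidate* for task $o$ is a graph $H\in\mathcal G(\Delta,C,\kappa)$ on at most $\Delta^{L+1}$ tasks including $o$, with all other tasks isolated. For fixed $\varepsilon$, the candidates can be listed in polynomial time. Write $\xi(H)$ for the quantity $\xi$ of Theorem 1 computed in $H$.

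The subgraph of the true graph $G$ induced by the ball of radius $L$ around $o$ is a candidate. It has the same family $\mathcal K$ and the same boundaries as $G$, so its value of $\xi$ is zero.

**Scores.** Take $K$ in the family $\mathcal K$ of $H$, and a set $S$ with $\partial_HK\subseteq S\subseteq K^c$ and $|S|\le2\Delta L$. For a distribution $p$ of the labels on $K\cup S$, let

$$\xi_{K,S}(p)=\big\|p(y_K,y_S)-p(y_S)\,p(y_K\mid y_{\partial_HK})\big\|_1 .$$

Marginalization shows that $\xi_{K,S}(\mu_{K\cup S})$ is at most $\xi_K$ computed in $H$. Equality holds for $S=\partial_HK\cup\partial_GK$, because $\mu$ is Markov on $G$. Thus $\xi(H)=\max_{K,S}\xi_{K,S}(\mu_{K\cup S})$.

The function $\xi_{K,S}$ is 4-Lipschitz in $\ell_1$. Changing $p$ to $p'$ in the first term costs $\|p-p'\|_1$. Changing the marginal on $S$ costs at most as much, and changing the conditional law costs at most twice as much.

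Select the candidate that minimizes $\max_{K,S}\xi_{K,S}(\hat\mu_{K\cup S})$. Every score is within $4\tau$ of $\xi(H)$, so the selected graph has $\xi(H)\le8\tau$. Theorem 1, applied to this graph, gives expected error at most $\varepsilon/2$. Rounding and the failure event add at most $\varepsilon/4$ each. ∎

### A.5 Proof of Theorem 4 (Optimality)

We use one external result (Håstad et al., 1999). *If one-way functions exist, there is a polynomial-time computable $g:\{0,1\}^N\to\{0,1\}^{2N}$ whose value on a uniform seed cannot be distinguished from a uniform string, with non-negligible advantage, in randomized polynomial time.*

The prior will encode a run of a circuit that uses $g$. The votes will reveal the public output of the circuit and almost nothing else.

#### Step 1: The base circuit

Our circuits are acyclic and use six kinds of gates.

| Gate | Inputs | Outputs |
|---|---|---|
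| COIN | none | a uniform bit |
| ONE | none | $1$ |
| COPY | $x$ | $x,\ x$ |
| ADD | $x,\ x'$ | $x\oplus x',\ xx'$ |
| DROP | $x$ | none |
| OUT | $x$ | none |

Each wire joins one output of a gate, its *tail*, to one input of another gate, its *head*. The *view* of a gate is the list of values on its at most four wires. One OUT gate is the *target*, and the other OUT gates are *public*.

The circuit $\mathcal C_0$ draws a uniform bit $b$. It sets $u=g(s)$ for a uniform seed $s$ if $b=1$, and takes $u$ uniform in $\{0,1\}^{2N}$ if $b=0$. It sends $b$ to the target, and sends each bit of $u$ to $N$ public gates. Its size is polynomial in $N$.

#### Step 2: Protection against random leakage

**Lemma 2.** *There is a constant $\Gamma\ge2$ with the following property. Every circuit $\mathcal C$ can be turned into a circuit $\mathcal C'$ by replacing each gate with a gadget of at most $\Gamma$ gates. The gadget of an OUT gate contains one OUT gate, and the other gadgets contain none. A run of $\mathcal C'$ can be generated from a run of $\mathcal C$ so that corresponding OUT gates receive the same values.*

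*For a set $S'$ of gates of $\mathcal C'$, let $S$ consist of the gates of $\mathcal C$ whose gadget contains at least two members of $S'$, together with the OUT gates whose gadget contains at least one. Given the run of $\mathcal C$, the joint law of the views of $S'$ depends only on the views of $S$, and can be sampled efficiently from them.*

*Proof.* Replace each wire, with value $v$, by three *shares* satisfying $v_1\oplus v_2\oplus v_3=v$. A COIN becomes three COINs, and a DROP becomes three DROPs. An OUT gadget XORs its three shares and sends the result to an OUT gate.

For ONE, COPY and ADD, each output is an XOR of terms $t_1,\dots,t_j$, each of which involves at most one share of each input. The terms are the constant $1$, single shares, or products of a share of $x$ and a share of $x'$. For each output, draw fresh coins $\rho,v_1,v_2$ and compute

$$v_3=\rho\oplus t_1\oplus\dots\oplus t_j\oplus v_1\oplus v_2\oplus\rho$$

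from left to right. Values used more than once are duplicated by COPY gates, and unused outputs go to DROP gates.

Whatever the input shares are, each output is a fresh uniform sharing of the correct value and does not depend on the masks $\rho$. A run of $\mathcal C'$ can therefore be generated in three stages: run $\mathcal C$, share each wire uniformly and independently, and draw the masks independently.

Now condition on all shares, and consider one gate in the gadget of a non-OUT gate. The law of its view depends on at most one fixed share of each incident wire:

- A gate that creates or copies a value, or computes a term, sees only a constant, a mask, one output share, or at most one share of each input.
- An intermediate XOR sees a running sum, which is uniform because of $\rho$, together with one term or one of $v_1,v_2$.
- The last XOR has inputs $\rho\oplus v_3$ and $\rho$.
- A DROP sees one input share or part of the view of the preceding gate.

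Consequently, on a wire of $\mathcal C$ with neither endpoint in $S$, the law of the views of $S'$ involves at most two shares. Any two shares are uniform whatever the value of the wire, so they can be drawn without knowing it. Every other wire has its value in a view of $S$, so all three of its shares can be drawn. The views in each gadget are then sampled independently from their conditional laws. ∎

Apply Lemma 2 a total of $J=\lceil\log_2N\rceil$ times. The resulting circuit $\mathcal C_J$ has size at most $\Gamma^J|\mathcal C_0|$, which is polynomial in $N$. Fix a rational $p>0$ with $\theta:=2\Gamma^2p\le\min\{\eta,1/2\}$.

**Lemma 3.** *Let each wire of $\mathcal C_J$ leak independently with probability $p$. With probability at least $1-\eta-o(1)$ over the set of leaking wires, the conditional law of their values given $(b,u)$ can be sampled efficiently from $u$ alone.*

*Proof.* Let $S_J$ be the set of tails of leaking wires. It contains no OUT gate, and it contains the other gates independently, each with probability at most $2p=\theta/\Gamma^2$. Define $S_{J-1},\dots,S_0$ by the rule in Lemma 2.

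Gadgets are disjoint. By induction, the non-OUT gates belong to $S_{J-t}$ independently, each with probability at most $\theta^{2^t}/\Gamma^2$. In particular, $S_0$ contains a non-OUT gate with probability at most $|\mathcal C_0|\,2^{-N}$.

The target lies in $S_0$ only if, at some level, the gadget of the target contains a selected non-OUT gate. This has probability at most $\sum_{t\ge0}\theta^{2^t}/\Gamma\le\eta$.

Outside these two events, $S_0$ contains only public gates, whose views are determined by $u$. Composing the samplers of Lemma 2 proves the claim. ∎

#### Step 3: Hiding a wire from the votes

Let $\ell$ be even and $h$ odd. Represent a wire with value $v$ by $h$ disjoint paths, called *strands*, of $\ell$ tasks each. Strand $j$ carries the labels $\sigma_j,-\sigma_j,\sigma_j,\dots,-\sigma_j$, where $\sigma\in\{\pm1\}^h$ is uniform subject to

$$\sum_j\sigma_j=2v-1.$$

Let $Q_v$ be the law of all votes on the wire.

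**Lemma 4.** *There is a constant $h_0$, depending only on $p$, such that $d_{TV}(Q_0,Q_1)\le p$ whenever $h\ge h_0(\ell+1)^{|\Lambda|}B^{-\ell}$.*

*Proof.* Let $V_\pm$ be the law of the votes on one strand given $\sigma_j=\pm1$, and let $\delta=\sum\min(V_+,V_-)$. Define the probability vector

$$\beta(l)=\sqrt{W(l\mid1)W(l\mid-1)}\,/B.$$

Suppose the votes $l_1,\dots,l_\ell$ have the same histogram on the odd positions as on the even positions. Then $V_+$ and $V_-$ give them the same probability, namely $B^\ell\prod_i\beta(l_i)$. Under $\beta^{\otimes\ell}$, the two histograms are independent and identically distributed, and they take at most $(\ell+1)^{|\Lambda|}$ values. By Cauchy–Schwarz, they agree with probability at least $(\ell+1)^{-|\Lambda|}$. Hence

$$\delta\ge B^\ell(\ell+1)^{-|\Lambda|},\qquad\text{and so}\qquad h\ge h\delta\ge h_0.$$

The laws $V_+$ and $V_-$ share a common component of mass $\delta$. The votes on the wire can therefore be generated from an observation in which each $\sigma_j$ is independently erased with probability $\delta$ and otherwise revealed. It suffices to bound the distance between the two laws of this observation.

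Fix an integer $t$. If at least $t$ signs are erased, reveal all but the first $t$ erased signs. Given how many of the revealed signs are positive, their arrangement is uniform. So only that count carries information about $v$.

The count equals $(h-1)/2+v-X_v$, where $X_v$ is the number of positive signs among the $t$ hidden ones. As $h\to\infty$, both $X_0$ and $X_1$ converge in total variation to $\mathrm{Bin}(t,1/2)$. The distance between this binomial and its shift by one equals its largest probability, which is at most $t^{-1/2}$. Therefore

$$d_{TV}(Q_0,Q_1)\le P\big(\mathrm{Bin}(h,\delta)<t\big)+t^{-1/2}+o_{h\to\infty}(1).$$

Choose $t\ge9/p^2$. Then choose $h_0$ so large that the other two terms are at most $p/3$ each, using Chebyshev's inequality for the first. ∎

Let $h$ be the least odd integer allowed by Lemma 4. As $\ell\to\infty$, we have $(4h)^{1/\ell}\to1/B<\kappa$. Fix $\ell$ such that

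$$(4h)^{1/\ell}\le\kappa. \tag{6}$$

Both $\ell$ and $h$ are independent of $N$.

#### Step 4: The Ising prior

Represent every wire of $\mathcal C_J$ as in Step 3. The first task of each strand belongs to the tail of its wire, and the last task belongs to the head. Each OUT gate also owns one extra task, which will carry the label $2v-1$, where $v$ is the gate's input. The extra task of the target is $o$.

The graph consists of the strands, together with a clique on the tasks that belong to each gate. Its maximum degree is at most $4h$, and it has between $N$ and $\mathrm{poly}(N)$ tasks.

**Growth rate.** Call a step along a clique edge a *jump*. Each task lies in at most one gate's clique, so an induced path cannot jump twice in a row. Between two jumps it must therefore traverse a whole strand, which takes $\ell-1$ forced steps.

An induced path with $j$ edges is thus determined by its start, one of at most two initial options, and the destinations of at most $1+j/\ell$ jumps. By (6), there are at most $2(4h)^{1+j/\ell}\le8h\kappa^j$ such paths from any task. The graph lies in $\mathcal G(4h,8h,\kappa)$.

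**Energy.** A gate reads the signed value $\zeta=2v-1$ of an outgoing wire as the sum of the first labels of its strands. It reads the signed value of an incoming wire as minus the sum of the last labels. Let $\mathcal H(y)$ be the sum of the following terms:

- $(y_i+y_j)^2$ for each strand edge;
- $\zeta^2-1$ for each wire, read at its tail, which is nonnegative because $h$ is odd;
- $(\zeta_{\rm out}-1)^2$ for each ONE gate;
- $(\zeta_{\rm out}-\zeta_{\rm in})^2$ for each output of a COPY gate;
- $(\zeta_x+\zeta_{x'}-\zeta_{\rm xor}-2\zeta_{\rm and}-1)^2$ for each ADD gate;
- $(y_i-\zeta_{\rm in})^2$ for each OUT gate with extra task $i$.

The ADD term expresses the integer identity $x+x'=(x\oplus x')+2xx'$. The function $\mathcal H$ is a nonnegative, integer-valued quadratic polynomial, and its interactions lie on edges of the graph.

The zeros of $\mathcal H$ are exactly the encoded runs of $\mathcal C_J$. Both values of a wire have the same number of encodings. A uniform zero is therefore obtained by running the circuit and encoding each wire independently as in Step 3.

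Take the Ising prior $\mu(y)\propto e^{-2D\,\mathcal H(y)}$. It is within $2^De^{-2D}$ of the uniform law on the zeros in total variation. Even with polynomially many examples, we may therefore work with that uniform law at a cost of $o(1)$.

#### Step 5: Completing the proof

**The Bayes rule succeeds.** Since $B<1$, the laws $W(\cdot\mid1)$ and $W(\cdot\mid-1)$ differ. Each bit of $u$ appears on $N$ extra tasks, so the votes determine $u$ with probability $1-o(1)$. Except with probability at most $2^{-N}$, we have $b=1$ exactly when $u$ is in the range of $g$. As $Y_o=2b-1$, this proves part 1.

**Efficient algorithms fail.** By Lemma 4, we can write $Q_v=(1-p)Q_*+pQ'_v$ for fixed distributions $Q_*,Q'_0,Q'_1$ with rational probabilities. The votes on all strands can thus be generated by letting each wire leak with probability $p$ and using only the leaked values. The votes on the public extra tasks can be generated from $u$.

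By Lemma 3, there is an efficient procedure that generates all votes other than $\lambda_o$ from $u$ alone. Jointly with $(b,u)$, its output is within $\eta+o(1)$ of the true law in total variation. The remaining votes $\lambda_o$ are drawn independently from $W(\cdot\mid2b-1)$. Labeled training examples can be generated by running the circuit afresh.

Run any polynomial-time predictor on these simulated data. The whole experiment is an efficient randomized function of $(b,u)$. By pseudorandomness, its error changes by $o(1)$ if $u$ is replaced by a uniform string independent of $b$. After this replacement, only $\lambda_o$ depends on $b$, so the error is at least $e_W$. The error on real data is therefore at least $e_W-\eta-o(1)$, which proves part 2.

Finally, thresholding an estimate $\hat p_o$ at $1/2$ gives a predictor whose error exceeds the Bayes error by at most $2\,\mathbb E|\hat p_o-P(Y_o=1\mid\lambda)|$. Together with parts 1 and 2, this proves the last assertion. ∎
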